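# How many frozen Brownian paths are needed to learn a forward-backward stochastic differential equation?

Claude

*Autonomous unpublished manuscript*

*Keywords:* Forward-backward stochastic differential equations, neural networks, frozen samples, quasianalytic classes, and strong error bounds.

*MSC codes:* 65C30, 60H35, 68T07, 26E10, and 60L20.

**Abstract.** Sheridan-Methven proposed training neural networks for forward-backward stochastic differential equations on one frozen batch of Brownian paths, and also proposed a Hessian correction to Raissi's loss. We ask how large the frozen batch must be for the corrected loss to identify the solution as the time step shrinks, when the terminal condition is built into the network. If the trial functions are bounded in a quasianalytic Denjoy–Carleman class, one path suffices: almost surely, every sequence whose loss on that path tends to zero converges strongly to the solution on fresh paths. The system may be fully coupled and degenerate. In every other Denjoy–Carleman class, no finite batch gives this guarantee. For periodic analytic problems which are non-degenerate at the starting point, the loss on one path bounds the uniform error with a Hölder exponent. For entire trial functions, minimisers converge with every order below one, and order one cannot be exceeded.

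## 1 Introduction

Forward-backward stochastic differential equations describe quantities, such as prices and optimal costs, which evolve with a noisy state but are prescribed at the final time. In high dimensions they are often solved by approximating the solution of the associated partial differential equation with a neural network. Raissi [2] trains this network by simulating a batch of paths and penalising the defect in the backward equation at every time step.

Implementations usually draw a new batch at each iteration. Sheridan-Methven [1, remark 2.4 and algorithm 2.2] suggests freezing the batch, so that the same $M$ Brownian paths are used on finer and finer grids, and notes the risk of overfitting. That report also adds a Hessian term to the loss [1, §3.2]. Its error bounds assume that a small loss gives a uniformly accurate network once $M$ and the number of steps are large enough [1, assumption 3.2]. Together these prompt our question: *if only the grid is refined, how large must $M$ be?*

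One would expect to need $M\to\infty$. Finitely many paths occupy a null set of space-time, and the network is chosen after they have been seen. In a coupled system the network even steers the points at which it is tested. We show that $M=1$ can nevertheless be enough, and find the regularity at which this stops being true.

### 1.1 Contributions of this report

*The exact regularity threshold:* One frozen path guarantees strong convergence in quasianalytic classes, and no finite batch does so in the other Denjoy–Carleman classes (theorem 3.3). We need no ellipticity, monotonicity, or weak coupling.

*Uniform error bounds:* For periodic analytic problems, a power of the loss on one path bounds the error on the whole domain (theorem 3.7). This proves the analogue of [1, assumption 3.2] for the corrected loss, with $M=1$.

*The convergence order:* For entire trial functions, minimisers have error $O(\Delta t^{\alpha})$ for every $\alpha<1$, and this fails in general for $\alpha>1$ (theorem 3.8). They therefore attain the full Euler–Maruyama strong order on fresh paths.

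### 1.2 Structure of this report

*Section 2* sets up the problem and reviews earlier work. *Section 3* contains the results and proofs. *Sections 4 and 5* give open questions and conclusions.

## 2 Mathematical preliminaries

### 2.1 Forward-backward stochastic differential equations

We consider the system
$$
\begin{aligned}
dX_t&=a(t,X_t,Y_t,Z_t)\,dt+b(t,X_t,Y_t)\,dW_t, & X_0&=x_0,\\
dY_t&=\phi(t,X_t,Y_t,Z_t)\,dt+Z_t^\top dW_t, & Y_T&=g(X_T),
\end{aligned}\tag{2.1}
$$
where $X_t,Z_t,W_t\in\mathbb R^d$, $Y_t\in\mathbb R$, and $a,b,\phi$ are smooth. For a trial function $v$ on $D=[0,T]\times\mathbb R^d$, put $b_v=b(t,x,v)$, and let $a_v$ and $\phi_v$ be $a$ and $\phi$ evaluated at $(t,x,v,b_v^\top\nabla v)$. Define
$$
\Gamma_v=b_v^\top(\nabla^2v)b_v,\qquad R_v=\partial_tv+a_v^\top\nabla v+\tfrac12\operatorname{tr}\Gamma_v-\phi_v .
$$
Let $X^v$ solve $dX^v=a_v\,dt+b_v\,dW$ from $x_0$, and put $Y^v_t=v(t,X_t^v)$ and $Z_t^v=(b_v^\top\nabla v)(t,X^v_t)$. By Itô's formula, this triple solves (2.1) if $v(T,\cdot)=g$ and the residual $R_v$ vanishes along $X^v$.

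**Assumption 2.1.** The family $\mathcal V$ consists of $C^4$ functions on $D$ with $v(T,\cdot)=g$. Uniformly in $v\in\mathcal V$, the derivatives of $v$ of orders $0$ to $4$ have polynomial growth, and $a_v,b_v$ are Lipschitz on $D$. Some $u\in\mathcal V$ satisfies $R_u=0$, and $(X,Y,Z)=(X^u,Y^u,Z^u)$ is the only square integrable solution of (2.1).

### 2.2 Training and inference

For training we freeze a path $W$. Let $\Delta t=T/N$, $t_n=n\Delta t$, and $p_n=(t_n,\widehat X^v_n)$, where $\widehat X_0^v=x_0$ and
$$
\widehat X^v_{n+1}=\widehat X^v_n+a_v(p_n)\Delta t+b_v(p_n)\Delta W_n. \tag{2.2}
$$
The corrected loss of [1], divided by $\Delta t$, is $\ell_N(v)=\Delta t^{-1}\sum_{n<N}E_n^2$, where
$$
\begin{aligned}
E_n={}&v(p_{n+1})-v(p_n)-\phi_v(p_n)\Delta t-(\nabla v^\top b_v)(p_n)\Delta W_n\\
&-\tfrac12\big(\Delta W_n^\top\Gamma_v(p_n)\Delta W_n-\Delta t\operatorname{tr}\Gamma_v(p_n)\big).
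\end{aligned}\tag{2.3}
$$
The terminal penalty vanishes on $\mathcal V$. For a batch of $M$ paths we average this loss. Unless stated otherwise, $M=1$.

For inference we hold $v$ fixed and use an independent Brownian motion. The strong error $\mathcal E(v)$ is defined by
$$
\mathcal E(v)^2=\sup_{t\le T}\mathbb E\big(|X^v_t-X_t|^2+|Y^v_t-Y_t|^2+|Z^v_t-Z_t|^2\big).
$$

**Remark 2.1.** The terminal condition has to be imposed separately. For the heat equation, a dimension count gives a non-zero trigonometric solution vanishing at any $M$ given end points. Adding it to $u$ changes neither the residual nor the sampled terminal values.

### 2.3 Neural networks

Let $1=m_0\le m_1\le\cdots$ be log-convex, so that $m_im_j\le m_{i+j}$. A family of smooth functions is *bounded in the Denjoy–Carleman class* $C\{m\}$ if, on each compact set, its members satisfy
$$
|\partial^\kappa f|\le A^{|\kappa|+1}|\kappa|!\,m_{|\kappa|}\qquad\text{for all multi-indices }\kappa,
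$$
with a common constant $A$. The choice $m_k=1$ gives the analytic functions. The class is *quasianalytic* if
$$
\sum_k\frac{m_k}{(k+1)m_{k+1}}=\infty. \tag{2.4}
$$
We use three classical facts.

- The class is closed under products and composition [16, §4].
- If (2.4) holds, a function of this class on an interval is zero whenever it and all its derivatives vanish at one point. This is the Denjoy–Carleman theorem [17, theorem 1.3.8].
- If (2.4) fails, there are non-zero $\psi\ge0$ of arbitrarily small support with $|\partial^\kappa\psi|\le|\kappa|!\,m_{|\kappa|}$. These are small multiples of tensor products of the functions in [17, theorem 1.3.5].

For convergence rates we need more.

**Assumption 2.2.** Assumption 2.1 holds, and $a,b,\phi$ and all $v\in\mathcal V$ are $2\pi$-periodic in each $x_i$. All $v$ and $R_v$ extend holomorphically to a connected open set $\Omega\subset\mathbb C^{1+d}$ containing $D$, and are bounded on compact subsets of $\Omega$ uniformly in $v$. Lastly, $\inf_{v}|\det b_v(0,x_0)|>0$.

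The typical trial function is $g+(T-t)\mathcal N$, where $\mathcal N$ is a network of fixed depth and arbitrary width, with a fixed bound on the $\ell^1$-norm of the weights and bias of each neuron. With tanh activations these networks are uniformly bounded on a complex neighbourhood of $D$. With sine activations they are uniformly bounded on every compact subset of $\mathbb C^{1+d}$. The inputs $(t,\cos x_i,\sin x_i)$ give periodicity. The solution $u$ need not be a network, since it can be adjoined to $\mathcal V$ whenever it has the required regularity.

### 2.4 Previous research

Han and Long [4] and Negyesi, Huang, and Oosterlee [5] bound the error of the deep BSDE method by its expected loss, under weak coupling or related conditions. Bender and Flierl [6] remove these conditions for uniformly elliptic systems with a regular solution. Zhao and Long [7] bound residuals of fully nonlinear equations by population losses, under uniform regularity bounds on the network. These results concern exact expectations. Bounds for empirical losses, such as [8], need a growing sample. We know of no convergence theorem for these methods with a bounded number of paths.

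Omitting the second line of (2.3) gives Raissi's loss. Park and Tu [3] show that its normalised expectation retains a Hessian penalty as $\Delta t\to0$, which is why we use the correction.

Our pathwise estimate for (2.2) is Davie's argument [9]. Differentiating an identity along one Brownian path is the idea behind Norris's lemma and its pathwise form by Friz and Shekhar [11]. Propagating the result along flows follows Nagano's treatment of analytic vector fields [12].

Quantitative propagation of smallness is known from sets of codimension less than one [13, 14], and from special product sets [14]. A Brownian graph has dimension at most two, so these results do not cover it when $d\ge2$. Our lemma 3.5 is inspired by Logunov's simplex lemma [15], in which a non-flat configuration of points forces a change in the doubling index.

## 3 Numerical analysis

### 3.1 Convenient notation

We write $f\preceq g$ if $f\le Cg$ for an almost surely finite $C$. This constant may depend on the frozen path, the system, $\mathcal V$, and any fixed exponents. It does not depend on $N$ or $v$, so our bounds apply to networks chosen after seeing the path. We take $N$ large throughout, which loses nothing in the theorems. We write $W_{s,t}=W_t-W_s$, and $\mathbb W^{ij}_{s,t}=\int_s^tW^i_{s,r}\,dW^j_r$ for the Itô integrals.

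### 3.2 The loss function

**Lemma 3.1** (after Davie [9]). *For vectors $w_0,\dots,w_N$ and $l\le n$, put $h=t_n-t_l$, $w_{l,n}=w_n-w_l$, and $\mathbf w_{l,n}=\sum_{l\le k<n}w_{l,k}\otimes w_{k,k+1}$. Suppose that always*
$$
|w_{l,n}|\le Hh^{2/5},\qquad|\mathbf w_{l,n}|\le Hh^{4/5}.\tag{3.1}
$$
*Let $x_{n+1}=x_n+a_n\Delta t+\beta(t_n,x_n)w_{n,n+1}$, where $|a_n|\le H$ and $\|\beta\|_{C^2}\le H$. Let $\beta_l$ and $G_l^{ij}$ be the values of $\beta$ and $(\beta_{\cdot i}\cdot\nabla)\beta_{\cdot j}$ at $(t_l,x_l)$. Then*
$$
J_{l,n}:=x_n-x_l-\sum_{l\le k<n}a_k\Delta t-\beta_lw_{l,n}-G_l\mathbf w_{l,n}
$$
*satisfies $|J_{l,n}|\le Ch^{6/5}$, where $C$ depends only on $H$, $T$, and the dimensions.*

**Proof.** We first show by induction on $n-l$ that $|J_{l,n}|\le C_2h^{6/5}$ for $h\le h_0:=C_2^{-5/2}$. We have $J_{l,l+1}=0$. For $n-l\ge2$, choose $k$ dividing the interval into parts of length at most $2h/3$. Then
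$$
J_{l,n}-J_{l,k}-J_{k,n}=\big(\beta_k-\beta_l-\nabla\beta_l[\beta_lw_{l,k}]\big)w_{k,n}+(G_k-G_l)\mathbf w_{k,n}.
$$
By induction $|J_{l,k}|\le h^{4/5}$, so $x_k-x_l=\beta_lw_{l,k}+O(h^{4/5})$. Taylor's theorem bounds the right side by $C_1h^{6/5}$, with $C_1$ independent of $C_2$. Hence
$$
|J_{l,n}|\le\big((2/3)^{1/5}C_2+C_1\big)h^{6/5},
$$
and the induction closes for large $C_2$. Summing over boundedly many short intervals or single steps shows that $x_n-x_l$ is always bounded. This settles the case $h>h_0$. ∎

Put $\xi_n=\Delta W_n/\sqrt{\Delta t}$, and let $\chi(\xi)$ list the monomials in $\xi$ of degrees one and three. For $\vartheta>0$ define $U_n=N^{-\vartheta}\Delta t^{1/2}\sum_{k<n}\chi(\xi_k)$.

**Lemma 3.2.** *Almost surely the following hold.*

1. *For large $N$, $\max_n|\xi_n|\le\log N$.*
2. *The iterated sums $\mathbf w_{l,n}$ of $w_n=W_{t_n}$ equal $\mathbb W_{t_l,t_n}+o(1)$, uniformly in $l$ and $n$.*
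3. *For each rational $\vartheta>0$, the sequence $w_n=(W_{t_n},U_n)$ satisfies (3.1) with $H$ independent of $N$.*

**Proof.** The first claim follows from Gaussian tails and the Borel–Cantelli lemma. The pair $(W,\mathbb W)$ satisfies the continuous version of (3.1) [10, chapter 3]. The difference in the second claim is a sum of the independent centred terms $\mathbb W_{t_k,t_{k+1}}$, so its $L^p$-norm is $O((h\Delta t)^{1/2})=O(h^{4/5}\Delta t^{1/5})$. By Burkholder's inequality, the increments and iterated sums involving $U$ have $L^p$-norms $O(N^{-\vartheta}h^{1/2})$ and $O(N^{-\vartheta}h)$.

Each bound has a negative power of $N$ to spare. Markov's inequality with large $p$, a union bound over $(l,n)$, and the Borel–Cantelli lemma finish the proof. ∎

Apply these lemmas after multiplying $a_v$ and $b_v$ by a cutoff equal to one on $|x-x_0|\le1$. We obtain a random $\tau\in(0,T)$, independent of $v$ and $N$, up to which $\widehat X^v$ stays in that ball. For $t_l\le t_n\le\tau$ and $h=t_n-t_l$ we then have
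$$
|\widehat X^v_n-\widehat X^v_l-b_v(p_l)W_{t_l,t_n}|\preceq h^{4/5},\qquad|\widehat X^v_n-\widehat X^v_l|\preceq h^{2/5}.\tag{3.2}
$$
Under assumption 2.2 no cutoff is needed, and (3.2) holds on $[0,T]$.

Next put $\Psi(\lambda)=v\big(t_n+\lambda^2,\ \widehat X^v_n+\lambda^2a_v(p_n)+\lambda b_v(p_n)\xi_n\big)$, so that $v(p_{n+1})=\Psi(\sqrt{\Delta t})$. Expanding $\Psi$ to second order gives
$$
E_n=\Delta t\,R_v(p_n)+\Delta t^{3/2}\Theta^v_n,\qquad\Theta_n^v=\tfrac12\int_0^1(1-\theta)^2\Psi'''(\theta\sqrt{\Delta t})\,d\theta.\tag{3.3}
$$
While $p_n$ stays in a bounded set, $|\Theta^v_n|\preceq\log^3N$.

For Lipschitz coefficients the Euler–Maruyama scheme converges with order $\frac12$ in every $L^p$, uniformly in time. By the Borel–Cantelli lemma, $\widehat X^u$ therefore converges uniformly almost surely. In particular (3.3) gives
$$
\ell_N(u)\preceq\Delta t\log^6N.\tag{3.4}
$$

### 3.3 Strong convergence

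**Theorem 3.3.** *Let assumption 2.1 hold, let $a,b,\phi$ be of class $C\{m\}$, and let $\mathcal V$ be bounded in $C\{m\}$ on $[0,T)\times\mathbb R^d$.*

1. *Suppose (2.4) holds. Almost surely, every sequence $v_N\in\mathcal V$ with $\ell_N(v_N)\to0$ satisfies $\mathcal E(v_N)\to0$. This includes every sequence with $\ell_N(v_N)\le\inf_{\mathcal V}\ell_N+o(1)$.*
2. *Suppose (2.4) fails, and the law of $X_t$ has infinite support for some $t\in(0,T)$. Then there is a family $\mathcal V'\ni u$, satisfying the same hypotheses, with the following property. For every finite batch size $M$, almost surely some $v\in\mathcal V'$ has $\mathcal E(v)>0$, and $\ell_N(v)=\ell_N(u)$ for all large $N$.*

**Proof.** The last sentence of the first claim follows from (3.4). For the rest of that claim, it suffices to find within any subsequence a further one along which $\mathcal E(v_N)\to0$.

*Step 1: a limiting path.* By the Arzelà–Ascoli theorem we may assume that $v_N\to v$ in $C^3$ on compact subsets of $D$. The limit is of class $C\{m\}$ for $t<T$. By (3.2) we may also assume that the training paths converge uniformly on $[0,\tau]$ to a path $x$. Write $p(t)=(t,x_t)$. From (3.3),
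$$
\Delta t\sum_{t_n\le\tau}R_{v_N}(p_n)^2\preceq\ell_N(v_N)+\Delta t\log^6N\to0,
$$
so $R_v(p(t))=0$ on $[0,\tau]$.

The function $v$ may depend on the whole of $W$, so we cannot apply Itô's formula along $x$. Instead define the operators
$$
L_0f=\partial_tf+a_v^\top\nabla f+\tfrac12\operatorname{tr}(b_v^\top\nabla^2f\,b_v),\qquad L_jf=(b_v^\top\nabla f)_j\quad(1\le j\le d).
$$
Passing to the limit in lemma 3.1, using lemma 3.2, gives
$$
x_{t+h}-x_t=a_vh+b_vW_{t,t+h}+\sum_{i,j\ge1}L_i(b_v)_{\cdot j}\,\mathbb W^{ij}_{t,t+h}+O(h^{6/5}),
$$
with coefficients evaluated at $p(t)$. The increments satisfy $W^iW^j=\mathbb W^{ij}+\mathbb W^{ji}+\delta_{ij}h$. For every smooth $f$, Taylor's theorem now gives
$$
f(p(t+h))-f(p(t))=hL_0f+\sum_{j\ge1}L_jf\,W^j_{t,t+h}+\sum_{i,j\ge1}L_iL_jf\,\mathbb W^{ij}_{t,t+h}+O(h^{6/5}).\tag{3.5}
$$

*Step 2: differentiating along the path.* By Blumenthal's zero-one law, almost surely, for each rational $t$, every point of $\mathbb R^d$ is a cluster point of $W_{t,t+h}/\sqrt h$ as $h\downarrow0$.

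Suppose $f$ vanishes along $p$. Then (3.5) gives $\sum_jL_jf(p(t))W^j_{t,t+h}=O(h^{4/5})$. This forces $L_jf(p(t))=0$ for $j\ge1$ and rational $t$, and so for all $t$ by continuity. Repeating the argument, each $L_iL_jf$ with $i,j\ge1$ vanishes along $p$. By (3.5), so does $L_0f$.

Consider the vector fields $V_0=L_0-\frac12\sum_{j\ge1}L_j^2$ and $V_j=L_j$. Let $\mathcal F$ consist of all the functions $V_{i_1}\cdots V_{i_k}R_v$ with $k\ge0$, and let $\mathcal Z$ be their common zero set in $[0,T)\times\mathbb R^d$. We have shown that $(0,x_0)\in\mathcal Z$.

*Step 3: flows preserve $\mathcal Z$.* Let $V=V_0+\sum_jc_jV_j$ with constant $c_j$, and let $f\in\mathcal F$. For some integer $r$, both $f$ and the coefficients of $V$ are of class $C\{m'\}$, where $m'_k=m_{k+r}/m_r$. This sequence is again log-convex and satisfies (2.4).

The function $V^kf$ is a sum of products of derivatives of $f$ and of the coefficients of $V$, and the orders in each product add up to $k$. Since $m'_im'_j\le m'_{i+j}$, it is bounded by $m'_k$ times the corresponding bound for analytic data. Cauchy's method of majorants therefore gives $|V^kf|\le C^{k+1}k!\,m'_k$ on compact sets.

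Along an integral curve of $V$, the $k$-th derivative of $f$ is $V^kf$. If the curve starts in $\mathcal Z$, all these derivatives vanish initially. By the Denjoy–Carleman theorem $f$ vanishes along the curve, which thus stays in $\mathcal Z$ while $t<T$.

*Step 4: fresh paths.* Now hold $v$ fixed. The process $(t,X^v_t)$ solves the Stratonovich equation with vector fields $V_0,\dots,V_d$. For smooth fields that are bounded along with their derivatives, the Wong–Zakai theorem [18, chapter VI, §7] states that this solution is the uniform limit in probability of the solutions driven by piecewise linear interpolations of the noise.

Apply this after cutting off $a_v$ and $b_v$ outside an arbitrary compact cylinder in $[0,T)\times\mathbb R^d$. By step 3, the approximations stay in the relatively closed set $\mathcal Z$ until they leave the cylinder. Hence almost surely $R_v(t,X^v_t)=0$ for all $t<T$.

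It follows that $(X^v,Y^v,Z^v)$ solves (2.1), and so equals $(X,Y,Z)$. The coefficients $a_{v_N},b_{v_N}$ are uniformly Lipschitz and converge locally uniformly. Grönwall's inequality then gives $\sup_t|X_t^{v_N}-X^v_t|\to0$ in every $L^p$. Together with the polynomial growth bounds, this gives $\mathcal E(v_N)\to0$.

*The second claim.* Let $\mathcal V'$ consist of the functions $u+\psi$ such that:

- $\psi$ has compact support in $(0,T)\times\mathbb R^d$ and $|\partial^\kappa\psi|\le|\kappa|!\,m_{|\kappa|}$ for all $\kappa$;
- the Lipschitz constants of $a_{u+\psi},b_{u+\psi}$ exceed those of $a_u,b_u$ by at most one.

The second condition can always be met by scaling $\psi$ down.

Almost surely the $M$ training paths of $u$ converge uniformly to continuous paths. Choose $x$ in the support of $X_t$ such that none of these passes through $(t,x)$. Choose $v=u+\psi\in\mathcal V'$ with $\psi(t,x)>0$ and with the support of $\psi$ disjoint from their graphs. For large $N$ the training paths of $u$ avoid this support, so $v$ and $u$ have the same training paths and the same loss. If $\mathcal E(v)$ were zero, then $\psi(t,X_t)$ would vanish almost surely, contrary to the choice of $x$. ∎

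### 3.4 Uniform error bounds

From now on assumption 2.2 holds. All derivatives of $v$, $a_v$, and $b_v$ are then bounded on $D$, uniformly in $v$.

#### 3.4.1 A sampling inequality

On $\mathbb C^{1+d}$ we use the parabolic gauge and dilations
$$
\|(t,x)\|=(|t|+|x|^2)^{1/2},\qquad\lambda\cdot(t,x)=(\lambda^2t,\lambda x)\quad(\lambda\in\mathbb C).
$$
The gauge obeys the triangle inequality, and $\|\lambda\cdot z\|=|\lambda|\|z\|$. Distances and closed balls $B(p,r)$ refer to it.

Fix $r>0$ with $B(p_0,2r)\subset\Omega$, where $p_0=(0,x_0)$. There are a deterministic $A\ge1$ and a neighbourhood of $p_0$ in $D$ on which every $b_v$ and $b_v^{-1}$ has operator norm at most $A$. By (3.2) we may decrease $\tau$ so that, for all $v$ and $N$, the set
$$
K=\{p_n:t_n\le\tau\}
$$
lies in this neighbourhood and in $B(p_0,r)$. Put $\eta=1/(8dA^4)$ and $\gamma=10^{-4}\eta^5$.

**Definition 3.1.** The set $K$ is *spread at scale $s$* if for each $p\in K$ there are $q\in K$ and $\sigma\in[s,s+s^{1/4}]$ such that:

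- $\|q-p\|\le\frac\gamma4e^{-s}$;
- whenever $\|z\|=e^{-\sigma}$, some $\lambda$ with $|\lambda|=1$ satisfies $\operatorname{dist}(q+\lambda\cdot z,K)\le(1-\eta)e^{-\sigma}$.

**Lemma 3.4.** *Almost surely there is an $s_0\ge\max\{625,1-\log r\}$ such that, for all $v$ and $N$, the set $K$ is spread at every scale $s\in[s_0,\frac14\log(1/\Delta t)]$.*

**Proof.** Put $c_0=\frac12$ and $y_0=0$. For $1\le j\le d$ put $c_j=j\eta^2/(16d)$ and $y_j=\mathbf e_j/(A^3\sqrt{2d})$, where $\mathbf e_j$ is the $j$-th basis vector. Call an interval $[t,t+\varrho^2]$ *good* if
$$
|W_{t,t+c_j\varrho^2}-\varrho y_j|\le\frac{\eta\varrho}{4A}\qquad(0\le j\le d).
$$
This event has a probability $\pi_0>0$ which does not depend on $t$ or $\varrho$.

For an integer $k$ let $\varrho=e^{-k}/k^2$, and consider the intervals $[i\varrho^2,(i+1)\varrho^2]\subset[0,T]$. The probability that some $k^2$ consecutive ones include no good one is at most $T\varrho^{-2}(1-\pi_0)^{k^2}$, which is summable in $k$. So almost surely, for large $k$, every interval of length $2e^{-2k}/k^2$ in $[0,T]$ contains a good interval.

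Given $s$ and $p$, take $k=\lceil s\rceil$ and $\sigma=\log(1/\varrho)$. For large $s$ we have $\sigma\in[s,s+s^{1/4}]$. Choose a good interval $[t,t+\varrho^2]\subset[0,\tau]$ within $2e^{-2k}/k^2$ of the time of $p$. Let $q$ and $q_j$ be the points of $K$ at the times $t$ and $t+c_j\varrho^2$, rounded down to the grid. Lévy's modulus of continuity and (3.2) give $\|q-p\|\preceq e^{-k}k^{-1/2}$, which is the first requirement for large $s$.

Since $\Delta t\le e^{-4s}$, the rounding errors are $o(\varrho)$ in the gauge. So is the remainder in (3.2). With $\beta=b_v(q)$, we obtain for large $s$
$$
\|q_0-q-\varrho\cdot(\tfrac12,0)\|\le\eta\varrho,\qquad\|q_j-q-\varrho\cdot(0,\beta y_j)\|\le\eta\varrho\quad(j\ge1).\tag{3.6}
$$

Write $z=\varrho\cdot(z_0,\zeta)$ with $|z_0|+|\zeta|^2=1$. If $|z_0|\ge\frac12$, choose $|\lambda|=1$ with $\lambda^2z_0>0$. Then
$$
\|\lambda\cdot(z_0,\zeta)-(\tfrac12,0)\|^2=\tfrac12\le1-4\eta.
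$$
Otherwise $|\zeta|^2>\frac12$, so $|\zeta^\top\beta\mathbf e_j|\ge1/(A\sqrt{2d})$ for some $j$. Choose $|\lambda|=1$ with $\lambda\zeta^\top\beta\mathbf e_j>0$. Then
$$
\|\lambda\cdot(z_0,\zeta)-(0,\beta y_j)\|^2\le1-\frac1{dA^4}+\frac1{2dA^4}=1-4\eta.
$$
In both cases the gauge is at most $1-2\eta$, and (3.6) gives the second requirement. ∎

For $f\not\equiv0$ holomorphic on $\Omega$, $q\in K$, and $s\ge-\log r$, define
$$
\mu_q(s)=\max_{B(q,e^{-s})}\log|f|,\qquad\mu(s)=\max_{q\in K}\mu_q(s).
$$
These functions are non-increasing. They are convex by the three circles theorem, applied to $\lambda\mapsto f(q+\lambda\cdot z)$. Let $\nu$ be minus the right derivative of $\mu$, so that $\nu$ is non-negative and non-increasing.

**Lemma 3.5.** *If $2s_0\le S\le\frac14\log(1/\Delta t)$, then $\nu(S)\le\nu(s_0)\exp(-\gamma\sqrt S/40)$.*

**Proof.** Put $\Lambda=2S^{1/4}$ and consider a window $[s-\Lambda,s+\Lambda]\subset[S/2,S]$. Note that $\Lambda\ge s^{1/4}+5$. On this window the slopes of $-\mu$ lie between $\nu_+=\nu(s+\Lambda)$ and $\nu_-=\nu(s-\Lambda)$. Choose $p$ with $\mu_p(s)=\mu(s)$, and take $q$ and $\sigma$ from definition 3.1. We bound $\mu_q(\sigma)$ in both directions.

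Put $s'=s-\gamma/4$ and $l=\sigma-s'$. Since $B(p,e^{-s})\subset B(q,e^{-s'})$, we have $\mu_q(s')\ge\mu(s)\ge\mu(s')-\gamma\nu_-/4$. By convexity of $\mu_q$,
$$
\begin{aligned}
\mu_q(\sigma)&\ge2\mu_q(s')-\mu(s'-l)\\
&\ge\mu(s')-(l+\gamma/2)\nu_-\\
&\ge\mu(\sigma)-l(\nu_--\nu_+)-\gamma\nu_-/2.
\end{aligned}\tag{3.7}
$$

By the maximum principle, $\mu_q(\sigma)$ is attained at some $q+z$ with $\|z\|=e^{-\sigma}$. The function $\varphi(w)=\log|f(q+e^w\cdot z)|$ is subharmonic on $|w|\le4$, and $\varphi(w)\le\mu(\sigma-\operatorname{Re}w)$ there.

Let $\lambda=e^{i\theta}$, with $|\theta|\le\pi$, be given by definition 3.1 for this $z$. On the small disc $|w-i\theta|\le\eta^2/12$ we have
$$
\|e^w\cdot z-\lambda\cdot z\|^2\le3|w-i\theta|\,\|z\|^2\le(\eta\|z\|/2)^2.
$$
There $q+e^w\cdot z$ lies within $e^{-\sigma-\eta/2}$ of $K$, and so
$$
\varphi(w)\le\mu(\sigma+\eta/2)\le\mu(\sigma-\operatorname{Re}w)-\eta\nu_+/4.
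$$
The small disc occupies a fraction $\eta^4/2304$ of the disc $|w|\le4$. By symmetry, the mean of $\mu(\sigma-\operatorname{Re}w)$ over $|w|\le4$ is at most $\mu(\sigma)+2(\nu_--\nu_+)$. The sub-mean value inequality gives
$$
\mu_q(\sigma)=\varphi(0)\le\mu(\sigma)+2(\nu_--\nu_+)-\gamma\nu_+.\tag{3.8}
$$

Combining (3.7) and (3.8),
$$
\gamma\nu_-/2\le(l+2+\gamma)(\nu_--\nu_+)\le\Lambda(\nu_--\nu_+).
$$
Thus $\nu_+\le(1-\gamma/(2\Lambda))\nu_-$. The interval $[S/2,S]$ contains at least $S^{3/4}/10$ non-overlapping windows, and multiplying their factors gives the result. ∎

Write $\|f\|_N^2=\Delta t\sum_{n<N}|f(p_n)|^2$, and let $\|\cdot\|_\infty$ be the supremum norm on $D$.

**Proposition 3.6.** *Almost surely there is an $\alpha\in(0,1)$ such that $\|R_v\|_\infty\preceq\|R_v\|_N^\alpha+\Delta t$. If $\Omega=\mathbb C^{1+d}$, this holds for every $\alpha\in(0,1)$.*

**Proof.** Let $Q=[0,T]\times[0,2\pi]^d$. The three circles theorem along finitely many chains of balls gives $\kappa\ge1$ and a compact $Q'\subset\Omega$, containing $Q\cup B(p_0,2r)$, such that
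$$
\max_{B(p_0,e^{-s_0})}|f|\ge\big(\max_Q|f|\big)^\kappa
$$
for every holomorphic $f$ on $\Omega$ with $|f|\le1$ on $Q'$. If $\Omega=\mathbb C^{1+d}$, we may increase $r$ while keeping $\tau$ and $s_0$ fixed. In that case fix $r_0\ge1$ with $Q\subset B(p_0,r_0)$. One application of the three circles theorem then allows $\kappa=(s_0+\log r)/\log(r/r_0)$, which tends to one as $r\to\infty$.

Fix $\vartheta\in(0,\frac14]$ and let $f=cR_v$, where $c>0$ is a small constant independent of $v$ and $N$, with $|f|\le1$ on $Q'$. Put $F=\max_Q|f|$. We may assume $F\ge\Delta t$. Then $S=\vartheta\log(1/F)$ is at most $\frac14\log(1/\Delta t)$, and decreasing $c$ makes $S$ as large as we please, uniformly in $v$.

We have $\mu(-\log r)\le0$ and $\mu(s_0)\ge\kappa\log F$. By convexity, $\nu(s_0)\le\kappa\log(1/F)/(s_0+\log r)$. Integrating lemma 3.5 gives
$$
\mu(S)\ge\kappa'\log F,\qquad\kappa'=\kappa\Big(1+\frac{s_0+3200\gamma^{-2}}{s_0+\log r}\Big).
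$$
For large $S$ the same lemma gives $\nu(S-4)\le\kappa\vartheta^{-1}S\exp(-\gamma\sqrt{S-4}/40)\le\frac18$.

Choose $p\in K$ with $\mu_p(S)=\mu(S)$, and put $y=e^{\mu(S)}$. The last bound shows that $|f|\le2y$ on $B(p,e^{4-S})$. For $\|z\|\le e^{-S}$, the Schwarz lemma in the variable $\lambda$ gives $|f(p+z)-f(p)|\le4e^{-4}y\le y/4$. Hence $|f|\ge y/2$ throughout $B(p,e^{-S})$.

By (3.2), for large $S$ this ball contains every point of $K$ whose time is within $e^{-3S}$ of that of $p$. There are at least $e^{-3S}/\Delta t$ such points, so
$$
\|f\|_N\ge\tfrac12e^{-3S/2}y\ge\tfrac12F^{\kappa'+3\vartheta/2}.
$$
By periodicity this proves the claim with $\alpha=1/(\kappa'+3\vartheta/2)$. In the entire case, $\alpha\to1$ as $r\to\infty$ and $\vartheta\to0$. ∎

#### 3.4.2 Error bounds for coupled processes

**Theorem 3.7.** *Under assumption 2.2, almost surely there is an $\alpha>0$ such that, for all $N$ and all $v\in\mathcal V$,*
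$$
\|v-u\|_\infty\preceq(\ell_N(v)+\Delta t)^\alpha.
$$

**Proof.** Put $w=v-u$. By the mean value theorem,
$$
R_v=R_v-R_u=\partial_tw+\tfrac12\operatorname{tr}(b_u^\top\nabla^2w\,b_u)+B^\top\nabla w+cw,
$$
with functions $B$ and $c$ bounded uniformly in $v$. As $w(T,\cdot)=0$, the weak maximum principle on the torus gives
$$
\|v-u\|_\infty\preceq\|R_v\|_\infty.\tag{3.9}
$$
By (3.3), $\|R_v\|_N\preceq\ell_N(v)^{1/2}+\Delta t^{1/2}\log^3N$. Proposition 3.6 now gives the result, with a smaller exponent, when $\ell_N(v)+\Delta t\le1$. Otherwise it holds because $\mathcal V$ is bounded. ∎

By (3.4), the loss of $u$ is at most of order $\Delta t$, up to logarithms. Bounding the error by the square root of the loss would thus give minimisers an order near $\frac12$. Comparing the two losses directly doubles this.

**Theorem 3.8.** *Let assumption 2.2 hold with $\Omega=\mathbb C^{1+d}$. Almost surely, for every $\alpha\in(0,1)$, all $N$, and all $v\in\mathcal V$,*
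$$
\|v-u\|_{C^4(D)}\preceq\Big(\Delta t+\big(\ell_N(v)-\ell_N(u)\big)_+^{1/2}\Big)^\alpha.
$$
*The bound fails in general for $\alpha>1$, even for exact minimisers.*

**Proof.** Put $\epsilon=\|v-u\|_{C^4}$, which is bounded and which we may assume positive. Put $y=\|R_v\|_N+\Delta t$, and fix a small rational $\vartheta>0$. Interpolation gives $\epsilon\preceq\|v-u\|_\infty^{1-4/k}$ for every $k>4$. With (3.9) and proposition 3.6, this yields
$$
\epsilon\preceq y^{1-\vartheta}\le y\,\Delta t^{-\vartheta}.\tag{3.10}
$$

*Step 1: the training paths are close.* We claim that $\max_n|\widehat X^v_n-\widehat X^u_n|\preceq\epsilon$. Suppose that $|\widehat X^v_l-\widehat X^u_l|\le\lambda$ with $\epsilon\le\lambda\le1$, and put $\zeta_n=(\widehat X^v_n-\widehat X^u_n)/\lambda$. The pair $(\widehat X^u_n,\zeta_n)$ obeys a recursion as in lemma 3.1. The diffusion coefficient of $\zeta$ is
$$
\big(b_v(t,x+\lambda\zeta)-b_u(t,x)\big)/\lambda,
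$$
and its drift is analogous. Both are uniformly bounded in $C^2$ on $|\zeta|\le3$.

Multiply them by a cutoff supported there and equal to one on $|\zeta|\le2$. Lemma 3.1 gives an $h_1>0$, independent of $v,\lambda,l,N$, such that $|\zeta_n-\zeta_l|\le1$ for $0\le t_n-t_l\le h_1$. The cutoff is thus inactive during this time, and the bound $\lambda$ at most doubles. Starting from $\lambda=\epsilon$, boundedly many doublings prove the claim for small $\epsilon$. For larger $\epsilon$ it follows from (3.2).

*Step 2: comparing the losses.* From (3.3),
$$
\ell_N(v)-\ell_N(u)=\|R_v\|_N^2+2\Delta t^{3/2}\sum_nR_v(p_n)\Theta^v_n+\Delta t^2\sum_n\big((\Theta^v_n)^2-(\Theta^u_n)^2\big).\tag{3.11}
$$
Step 1 and the formula for $\Theta^v_n$ give $|\Theta^v_n-\Theta^u_n|\preceq\epsilon\log^4N$. So the last term is $O(\epsilon\,\Delta t\log^7N)$.

The function $\Psi$ is unchanged when $(\lambda,\xi_n)$ is replaced by $(-\lambda,-\xi_n)$. Hence $\Psi'''(0)$ is an odd polynomial in $\xi_n$ of degree at most three, and
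$$
\Theta_n^v=P_v(p_n)^\top\chi(\xi_n)+O(\Delta t^{1/2}\log^4N),
$$
where the vector $P_v$ is uniformly bounded in $C^2$.

For a vector function $F$ with $\|F\|_{C^2}\le1$, append to (2.2) the coordinate $I_{n+1}=I_n+F(p_n)^\top(U_{n+1}-U_n)$, with $I_0=0$. Lemmas 3.1 and 3.2 give $|I_N|\preceq1$. By homogeneity, for every $F$,
$$
\Big|\Delta t^{1/2}\sum_nF(p_n)^\top\chi(\xi_n)\Big|\preceq N^\vartheta\|F\|_{C^2}.
$$
Take $F=R_vP_v$, and note that $\|R_v\|_{C^2}=\|R_v-R_u\|_{C^2}\preceq\epsilon$. The middle term of (3.11) is then $O(\epsilon\,\Delta t^{1-\vartheta})$.

*Step 3: conclusion.* Let $\delta=(\ell_N(v)-\ell_N(u))_+$. By (3.10) and (3.11),
$$
y^2\preceq\delta+\Delta t^2+\Delta t^{1-2\vartheta}y,
$$
so $y\preceq\delta^{1/2}+\Delta t^{1-2\vartheta}$. Substituting in (3.10) and taking $\vartheta$ small proves the bound.

*Step 4: sharpness.* Take $d=1$, $a=\phi=0$, $b=1$, $u=e^{(t-T)/2}\cos x$, and $\mathcal V=\{u+\theta(T-t):|\theta|\le1\}$. Let $E_n$ be the defects of $u$. The minimiser $\theta_N$ is $T^{-1}\sum_nE_n$, clipped to $[-1,1]$.

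Here $E_n$ is the triple Itô integral of $\partial_x^3u$ over $[t_n,t_{n+1}]$. So $\sum_nE_n$ has second moment of exact order $\Delta t^2$ and, by Burkholder's inequality, fourth moment $O(\Delta t^4)$. The Paley–Zygmund inequality gives $\mathbb P(|\theta_N|\ge c\Delta t)\ge c$ for some $c>0$ and all large $N$. With positive probability, $\|v_N-u\|_\infty\ge cT\Delta t$ therefore holds for infinitely many $N$. ∎

**Corollary 3.8.1.** *In the setting of theorem 3.8, let $v_N\in\mathcal V$ satisfy $\ell_N(v_N)\le\ell_N(u)+\Delta t^2$. Then almost surely $\mathcal E(v_N)\preceq\Delta t^\alpha$ for every $\alpha<1$. On fresh paths, the scheme (2.2) with $v_N$ approximates $(X,Y,Z)$ at the grid times with strong order $\frac12$.*

**Proof.** The coefficients are uniformly Lipschitz, so Grönwall's inequality gives $\mathcal E(v)\preceq\|v-u\|_{C^1}$. The Euler–Maruyama scheme adds an error of $O(\Delta t^{1/2})$, uniformly in $v$. ∎

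The hypothesis holds if $v_N$ minimises the loss to within $\Delta t^2$ over any family of networks in $\mathcal V$ whose $C^2$-closure contains $u$.

## 4 Future research

Our constants depend on the frozen path and on the dimension. We have not estimated them, and those produced by the proofs are very large. The results therefore do not recommend $M=1$ at a practical step size, and it would be useful to know how the constants improve with $M$.

The rates require periodicity, analyticity, and non-degeneracy at the starting point, none of which theorem 3.3 needs. Rates in that generality remain open. We have also not addressed whether a given optimiser finds a network with small loss.

## 5 Conclusions

With the corrected loss and an imposed terminal condition, regularity decides whether the training paths can safely be frozen. In quasianalytic classes one path identifies the solution of a fully coupled, possibly degenerate system. In the other Denjoy–Carleman classes any finite batch can be overfitted. For periodic problems with entire trial functions and a non-degenerate start, the error from training on a single path is asymptotically smaller than the discretisation error of the simulations which use the trained network.

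## References

1. O. Sheridan-Methven. Convergence proofs and strong error bounds for forward-backward stochastic differential equations using neural network simulations. arXiv:2411.01306, 2024.
2. M. Raissi. Forward-backward stochastic neural networks: deep learning of high-dimensional partial differential equations. arXiv:1804.07010, 2018.
3. S. Park and S. Tu. Integration matters for learning PDEs with backward SDEs. arXiv:2505.01078, 2025.
4. J. Han and J. Long. Convergence of the deep BSDE method for coupled FBSDEs. *Probab. Uncertain. Quant. Risk* 5, 2020.
5. B. Negyesi, Z. Huang, and C. W. Oosterlee. Generalized convergence of the deep BSDE method: a step towards fully-coupled FBSDEs and applications in stochastic control. arXiv:2403.18552, 2024.
6. C. Bender and B. S. Flierl. A deep BSDE method for a class of strongly coupled FBSDEs. arXiv:2609.29285, 2026.
7. Z. Zhao and J. Long. Deep stochastic residual methods for fully nonlinear parabolic equations. arXiv:2607.16730, 2026.
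8. J. Berner, P. Grohs, and A. Jentzen. Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *SIAM J. Math. Data Sci.* 2, 2020.
9. A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*, 2008.
10. P. K. Friz and M. Hairer. *A Course on Rough Paths*. Springer, 2014.
11. P. K. Friz and A. Shekhar. Doob–Meyer for rough paths. *Bull. Inst. Math. Acad. Sin.* 8, 2013.
12. T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.
13. A. Brudnyi and Yu. Brudnyi. Remez type inequalities and Morrey–Campanato spaces on Ahlfors regular sets. arXiv:math/0609623, 2006.
14. A. W. Green, K. Le Balc'h, J. Martin, and M.-A. Orsoni. On the dimension of observable sets for the heat equation. arXiv:2407.20954, 2024.
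15. A. Logunov. Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure. *Ann. of Math.* 187, 2018.
16. E. Bierstone and P. D. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.* 10, 2004.
17. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.
18. N. Ikeda and S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*. North-Holland, second edition, 1989.
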